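# Minimum Impurity Partitions: An Approximability Trichotomy for Concave Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

To split a nominal attribute, a decision tree inducer distributes its values among $L$ branches so as to minimize an impurity measure built from a concave function $f$. We determine how well this can be done in polynomial time when $L$ is fixed and the number of classes is arbitrary. The answer depends on one number, $\beta=1-\lim_{x\to0}xf'(x)/f(x)$, which exists whenever $f$ is given by a formula in powers, exponentials and logarithms.

If $\beta=0$, as for Gini and Entropy, there is a polynomial-time approximation scheme. If $0<\beta<1$, as for the Kearns–Mansour criterion, there is no such scheme even for binary splits, and the best ratio is $\Theta((L/\log L)^\beta)$. If $\beta=1$, the best ratio is exactly $L$. The algorithms are unconditional, and the matching lower bounds assume the Small Set Expansion Hypothesis.

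## 1 Introduction

A decision tree that branches on a nominal attribute must decide which values go to which branch. The usual rule is to make the class distribution of each branch as pure as possible. This is easy for two classes [5]. With many values and many classes it becomes a hard clustering problem.

Purity can be measured in several ways. Gini and Entropy are the most common choices. Kearns and Mansour [16] proposed a more sharply curved criterion, for which they proved a better boosting guarantee.

Laber, Molinaro and Mello Pereira [19] gave constant approximations for binary splits. They considered a class $\mathcal C$ of measures that contains Gini and Entropy and is defined by a curvature condition. They asked whether the optimum can be approached arbitrarily well, and what can be guaranteed for more than two branches. Their condition raises a further question: which property of a measure decides how well it can be optimized? This paper identifies that property.

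### 1.1 Problem Description

Let $f:[0,1]\to\mathbb R$ be continuous, concave and not identically zero, with $f(0)=f(1)=0$. The impurity of a vector $\mathbf u\in\mathbb R^k_+$ is

$$I(\mathbf u)=\|\mathbf u\|_1\sum_{i=1}^k f\left(\frac{u_i}{\|\mathbf u\|_1}\right),\qquad I(\mathbf 0)=0.$$

The input of the *$L$-ary Partition with Minimum Weighted Impurity Problem* ($L$-PMWIP) is a collection $V$ of $n$ nonzero vectors in $\mathbb Z^k_+$, written in binary. Each vector stands for an attribute value and counts its examples in each of the $k$ classes. The goal is a partition $\mathcal P=(S_1,\dots,S_L)$ of $V$ that minimizes

$$I(\mathcal P)=\sum_{m=1}^L I\Big(\sum_{\mathbf v\in S_m}\mathbf v\Big).$$

Both $f$ and $L\ge2$ are fixed, while $n$ and $k$ belong to the input.

Let $f'$ be the right derivative of $f$. We call $f$ *regular* if the limit

$$\gamma=\lim_{x\to0^+}\frac{xf'(x)}{f(x)}$$

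exists. Its *exponent* is then $\beta=1-\gamma\in[0,1]$. Every $f$ built from powers, exponentials and logarithms is regular, because the quotient above is then monotone near $0$ [15].

### 1.2 Our Results

**Theorem 1.1 (Algorithms).** *Let $f$ be regular with exponent $\beta$.*

1. *For every $\varepsilon>0$, $L$-PMWIP has a deterministic polynomial-time $(L^\beta+\varepsilon)$-approximation.*
2. *If $0<\beta<1$, it has a randomized polynomial-time $C_\beta(L/\ln L)^\beta$-approximation, where $C_\beta$ depends only on $\beta$.*

**Theorem 1.2 (Hardness).** *Let $f$ be regular with exponent $\beta>0$.*

1. *For every $L\ge3$, some ratio larger than $1$ is NP-hard to attain. For $L=2$, some ratio larger than $1$ cannot be attained in polynomial time unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{n^\varepsilon})$.*
2. *Assume the Small Set Expansion Hypothesis. If $\beta<1$, the ratio $c(1-\beta)(L/\ln L)^\beta$ is NP-hard to attain, where $c>0$ is an absolute constant. If $\beta=1$, every ratio smaller than $L$ is NP-hard to attain.*

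Under these assumptions, the infimum of the attainable ratios is as follows.

| Exponent | Examples of $f$ | Best ratio |
|---|---|---|
| $\beta=0$ | Gini $x(1-x)$; Entropy $x\log(1/x)$; all of $\mathcal C$ | $1$ |
| $0<\beta<1$ | Kearns–Mansour $\sqrt{x(1-x)}$, with $\beta=1/2$; Tsallis $x^{1-\beta}-x$ | $\Theta_\beta((L/\ln L)^\beta)$, and always in $(1,L^\beta]$ |
| $\beta=1$ | $1/\ln(e^2/x)-x/2$ | $L$ |

Thus a regular measure admits an approximation scheme exactly when $\beta=0$. The scheme cannot in general be made fully polynomial (Proposition 5.3), which answers the main question of [19].

The exponent has a simple meaning. Suppose a group is enlarged by a factor $\lambda$ without receiving new examples of some rare class. The cost of that class then grows by about $\lambda^\beta$. Our algorithms guess the few frequent classes and the sizes of the groups, and solve a convex relaxation for the rare classes. Their loss comes from the change in group sizes during rounding. The reductions show that this loss cannot be avoided.

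### 1.3 Related Work

Optimal partitions are separated by hyperplanes [7, 13], which gives exact algorithms when $k$ and $L$ are both fixed. For $L=2$ and measures in $\mathcal C$, the paper [19] obtains ratio $3+\sqrt3$ in polynomial time and ratio $2$ in time exponential in $k$.

When $L$ is part of the input, Cicalese and Laber obtain ratio $3$ for Gini and $O(\log^2\min\{k,L\})$ for Entropy, and prove that the Entropy problem is APX-hard [12]. Further guarantees appear in [9, 24]. For fixed $L$, approximation schemes are known for Gini [20], and for Entropy when all class probabilities are bounded away from zero [1]. These works give no constant-factor hardness for fixed $L$, and their constant ratios do not cover measures with $\beta>0$.

We borrow several techniques. Collapsing classes comes from [5, 19]. Section 3 combines the Lovász relaxation of submodular cost allocation [10] with the ordered threshold rounding used in metric labeling [11]. Section 4 combines Kleinberg–Tardos rounding [18], Gaussian thresholds [8] and spreading constraints [2]. The reduction of Section 5.3 follows Raghavendra, Steurer and Tulsiani [26, 27], and its intended solution is a min-hash [6]. Its version for $\beta=1$ is close to Manurangsi's reduction for hypergraph bisection [22], which uses the test of Bansal and Khot [3].

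## 2 Preliminaries

For $S\subseteq V$, let $u_i(S)=\sum_{\mathbf v\in S}v_i$ and $w(S)=\sum_iu_i(S)$. We write $\mathsf{opt}$ for the minimum impurity. We assume that $f$ can be evaluated to $b$ bits in time polynomial in $b$ and the length of the argument. A nonzero impurity is at least $I((1,1))=4f(1/2)$, so we ignore the exponentially small errors made in evaluating $f$ and in solving convex programs.

### 2.1 Impurity Measures

For a set $H$ of classes, let $I_H(\mathbf u)=\|\mathbf u\|_1\sum_{i\in H}f(u_i/\|\mathbf u\|_1)$. It depends only on

$$\mathit{collapse}(\mathbf u)=\Big((u_i)_{i\in H},\ \sum_{i\notin H}u_i\Big),$$

so we also apply it to collapsed vectors. The function $I_H$ is concave, nonnegative and positively homogeneous. Hence it is superadditive and nondecreasing in every coordinate. In particular, splitting a group never increases the impurity. We may therefore assume that $n\ge L$ and that the optimal groups are nonempty.

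Let $g(x)=f(x)/x$, a nonincreasing function. The curvature condition that defines $\mathcal C$ in [19] reads $g(p)\le g(q)+g(p/q)$ for $0<p\le q\le1$.

**Lemma 2.1.** *Every measure in $\mathcal C$ is regular with $\beta=0$.*

*Proof.* The condition gives $g(2x)\le g(x)\le g(2x)+g(1/2)$. So $g(2x)/g(x)\to1$ as $x\to0$ if $g$ is unbounded. The same holds if $g$ is bounded, since it then has a positive limit. By concavity,

$$1\ \ge\ \frac{xf'(x)}{f(x)}\ \ge\ \frac{f(2x)-f(x)}{f(x)}=\frac{2g(2x)}{g(x)}-1\ \to\ 1.\qquad\square$$

### 2.2 A Surrogate for Rare Classes

**Lemma 2.2.** *Let $f$ be regular and $0<\eta<1$. There are $\tau>0$, $\kappa\ge0$ and a nondecreasing concave function $F$ on $[0,\infty)$, with $F(0)=0$, such that:*

*(a) $f(x)\le F(x)+\kappa x$ on $[0,1]$, and $F(x)+\kappa x\le(1+\eta)f(x)$ on $[0,\tau]$;*

*(b) $\lambda^{\gamma-\eta}F(x)\le F(\lambda x)\le\lambda^{\gamma+\eta}F(x)$ for all $x\ge0$ and $\lambda\ge1$.*

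*Proof.* If $g$ is bounded, take $F=0$, $\kappa=\sup g$ and $\tau$ small.

Otherwise choose $x_0$ such that $xf'(x)/f(x)$ is positive and within $\eta/2$ of $\gamma$ on $(0,x_0]$. Choose a rational $\gamma_0\in[0,\,x_0f'(x_0)/f(x_0)]$ within $\eta$ of $\gamma$. Let $F=f$ on $[0,x_0]$ and $F(x)=f(x_0)(x/x_0)^{\gamma_0}$ for $x\ge x_0$. This function is concave and nondecreasing. Integrating its logarithmic derivative gives (b).

Set $\kappa=g(x_0)$, so that $f(x)\le\kappa x$ for $x\ge x_0$. Any $\tau\le x_0$ with $\kappa\le\eta g(\tau)$ gives (a). $\square$

Define $\Psi(w,y)=wF(y/w)$ for $w>0$, and $\Psi(0,0)=0$. It is the surrogate cost of a class with $y$ examples in a group of size $w$. The function $\Psi$ is concave, positively homogeneous, nondecreasing in both arguments and subadditive in $y$. By (b), for $\lambda\ge1$,

$$\begin{aligned}
\lambda^{\gamma-\eta}\Psi(w,y)&\le\Psi(w,\lambda y)\le\lambda^{\gamma+\eta}\Psi(w,y),\\
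\lambda^{\beta-\eta}\Psi(w,y)&\le\Psi(\lambda w,y)\le\lambda^{\beta+\eta}\Psi(w,y).
\end{aligned}\tag{2.1}$$

### 2.3 Submodular Functions

A concave function of $u_i(S)$ is submodular in $S$. The Lovász extension of a submodular function $\Phi$ with $\Phi(\emptyset)=0$ is

$$\hat\Phi(\mathbf x)=\int_0^\infty\Phi(\{\mathbf v:x_{\mathbf v}\ge\theta\})\,d\theta,\qquad \mathbf x\in\mathbb R_+^V.$$

It is convex and positively homogeneous, hence subadditive. It can be minimized over a polytope in polynomial time [21].

## 3 An $L^\beta$-Approximation for Regular Measures

This section proves Theorem 1.1(1). Fix a small $\eta$ and take $\tau,\kappa,F$ from Lemma 2.2.

### 3.1 Guessing the Heavy Classes

Let $\mathbf u^*_1,\dots,\mathbf u^*_L$ be the sums of the groups of an optimal partition. Class $i$ is *heavy* if $u^*_{m,i}>\tau\|\mathbf u^*_m\|_1$ for some $m$. The set $H$ of heavy classes has at most $L/\tau$ elements.

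Let $\mathbf c_m$ be $\mathit{collapse}(\mathbf u^*_m)$ with every nonzero coordinate rounded up to a power of $1+\eta$. Let $W_m=\|\mathbf c_m\|_1$, and number the groups so that $W_1\ge\dots\ge W_L$.

There are polynomially many candidates for $(H,\mathbf c_1,\dots,\mathbf c_L)$. Both of our algorithms try them all and keep the best partition found, so it suffices to analyze the correct one. A *fractional assignment* is a solution of

$$x_{\mathbf vm}\ge0,\qquad\sum_mx_{\mathbf vm}=1,\qquad\sum_{\mathbf v}x_{\mathbf vm}\,\mathit{collapse}(\mathbf v)\le\mathbf c_m.\tag{3.1}$$

The optimal partition gives one. Let $N=\sum_{i\notin H}u_i(V)$, and define

$$A(\mathcal P)=\kappa N+\sum_mI_H\Big(\sum_{\mathbf v\in S_m}\mathbf v\Big),\qquad A^*=\kappa N+\sum_mI_H(\mathbf c_m),\qquad B^*=\sum_m\sum_{i\notin H}\Psi(W_m,u^*_{m,i}).$$

**Lemma 3.1.**

*(i) Every partition satisfies $I(\mathcal P)\le A(\mathcal P)+\sum_m\sum_{i\notin H}\Psi(w(S_m),u_i(S_m))$.*

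*(ii) $A^*+B^*\le(1+\eta)^2\,\mathsf{opt}$.*

*(iii) Let $x$ be a fractional assignment and $\lambda\ge1$. If a random partition has $\Pr[\mathbf v\in S_m]\le\lambda x_{\mathbf vm}$ for all $\mathbf v,m$, then $\mathbb E A(\mathcal P)\le\lambda A^*$ and $\mathbb Ew(S_m)\le\lambda W_m$.*

*Proof.* Item (i) follows from the first inequality of Lemma 2.2(a).

For (ii), rounding up loses at most a factor $1+\eta$, by monotonicity and homogeneity. A class outside $H$ has frequency at most $\tau$ in every optimal group, so the second inequality of Lemma 2.2(a) applies to it.

For (iii), the expected collapsed sum of $S_m$ is at most $\lambda\mathbf c_m$. Apply Jensen's inequality and monotonicity to $I_H$. $\square$

### 3.2 The `LovaszSweep` Procedure

Let $\Phi_m(S)=\sum_{i\notin H}\Psi(W_m,u_i(S))$, a nondecreasing submodular function.

**Algorithm 1** `LovaszSweep`

1. Find a fractional assignment $x$ that minimizes $\sum_m\hat\Phi_m(x_{\cdot m})$.
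2. For $\theta\in(0,1]$, let $T_m=\{\mathbf v:x_{\mathbf v1}+\dots+x_{\mathbf vm}\ge\theta\}$ and $T_0=\emptyset$. Let $\mathcal P_\theta$ have the groups $S_m=T_m\setminus T_{m-1}$.
3. Return the best of the at most $nL$ distinct partitions $\mathcal P_\theta$.

The relaxation controls the prefixes $T_m$, whereas the impurity is paid on the groups $S_m$. The next lemma connects the two. It is the reason for ordering the groups by size.

**Lemma 3.2.** *Let $y_m\ge0$ and $Y_m=y_1+\dots+y_m$. Let $r_m\ge0$ satisfy $\sum_mr_m\le1$, with $y_m=0$ whenever $r_m=0$. If $\gamma=0$ or $\eta<\gamma$, then*

$$\sum_m\Psi(r_mW_m,y_m)\le\eta^{-2\eta}(1+L\eta)\sum_m\big(\Psi(W_m,Y_m)-\Psi(W_m,Y_{m-1})\big).$$

*Proof.* Put $p_m=\Psi(W_m,Y_m)$, $q_m=\Psi(W_m,Y_{m-1})$ and $J_m=\sum_{j\le m}(p_j-q_j)$. We have $q_1=0$, and $q_m\le p_{m-1}$ because $W_m\le W_{m-1}$. By induction,

$$p_m\le J_m\le J_L.\tag{3.2}$$

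Replace each $r_m$ by $\max\{r_m,\eta\}$. The left side does not decrease, and now $\sum_mr_m\le1+L\eta$.

If $\gamma=0$, then (2.1) gives $\Psi(r_mW_m,y_m)\le r_m^{1-\eta}p_m\le\eta^{-\eta}r_mJ_L$, and we sum over $m$.

Otherwise let $a=\gamma-\eta\in(0,1)$ and $b_m=y_m/Y_m$, with $b_m=0$ if $Y_m=0$. By (2.1),

$$\Psi(r_mW_m,y_m)\le r_m^{\beta-\eta}b_m^ap_m\le\eta^{-2\eta}r_m^{1-a}b_m^ap_m,\qquad q_m\le(1-b_m)^ap_m.$$

The function $z^{1/a}$ is convex. Since $J_m\ge p_m$ and $J_m-J_{m-1}=p_m-q_m$, we get

$$J_m^{1/a}-J_{m-1}^{1/a}\ge p_m^{1/a}-q_m^{1/a}\ge b_mp_m^{1/a}.$$

Hence $\sum_mb_mp_m^{1/a}\le J_L^{1/a}$. Hölder's inequality now gives $\sum_mr_m^{1-a}b_m^ap_m\le(1+L\eta)J_L$. $\square$

*Proof of Theorem 1.1(1).* Choose $\theta$ uniformly, so that $\Pr[\mathbf v\in S_m]=x_{\mathbf vm}$. Define

$$J=\sum_m\big(\Phi_m(T_m)-\Phi_m(T_{m-1})\big),\qquad M=(1+\eta)\sum_m\frac{w(S_m)}{W_m}.$$

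By the subadditivity of the Lovász extension,

$$\mathbb EJ=\sum_m\Big(\hat\Phi_m\big(\textstyle\sum_{j\le m}x_{\cdot j}\big)-\hat\Phi_m\big(\sum_{j<m}x_{\cdot j}\big)\Big)\le\displaystyle\sum_m\hat\Phi_m(x_{\cdot m})\le B^*.$$

We have $M\ge1$, because $W_m\le(1+\eta)w(V)$. Lemma 3.1(iii) gives $\mathbb EM\le(1+\eta)L$.

Let $r_m=w(S_m)/(MW_m)$. By (2.1), $\Psi(w(S_m),y)\le M^{\beta+\eta}\Psi(r_mW_m,y)$. Apply Lemma 3.2 to each class $i\notin H$, with $y_m=u_i(S_m)$. Together with Lemma 3.1(i), this yields

$$I(\mathcal P_\theta)\le\eta^{-2\eta}(1+L\eta)\,M^{\beta+\eta}\big(A(\mathcal P_\theta)+J\big).$$

Divide by $M^{\beta+\eta}$ and take expectations. Jensen's inequality gives $\mathbb EM^{-\beta-\eta}\ge((1+\eta)L)^{-\beta-\eta}$. Therefore

$$\min_\theta I(\mathcal P_\theta)\le\eta^{-2\eta}(1+L\eta)\big((1+\eta)L\big)^{\beta+\eta}(1+\eta)^2\,\mathsf{opt}.$$

The factor tends to $L^\beta$ as $\eta\to0$. $\square$

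**Remark 3.3.** The same algorithm has ratio $2L+\varepsilon$ for every concave $f$, regular or not. Indeed, Lemma 2.2(a) needs no regularity: take any $x_0$ with $f'(x_0)>0$, and $\gamma_0=0$. By (3.2), $\Psi(w(S_m),y_m)\le(1+w(S_m)/W_m)J_L$ for each class. So $I(\mathcal P_\theta)\le(L+M)(A(\mathcal P_\theta)+J)$, and the proof ends as above.

## 4 An Improved Approximation for $0<\beta<1$

This section proves Theorem 1.1(2). By the previous section, we may assume that $L$ exceeds a suitable absolute constant. The letter $C$ denotes constants that depend only on $\beta$. We use Section 3.1 with

$$\eta=\min\{\beta/2,\ \gamma/2,\ 1/\ln(8L)\}.$$

In particular $(8L)^\eta\le e$.

### 4.1 A Semidefinite Relaxation

Let $\bar s$ be the least integer with $2^{\bar s}>w(V)$. The variables are vectors $\mathbf a_{\mathbf vm}$ and $\mathbf b_{ism}$, for $i\notin H$ and $0\le s\le\bar s$. In the intended solution they are the scalars $\mathbb 1[\mathbf v\text{ is in the optimal group }m]$ and $\mathbb 1[u^*_{m,i}\ge2^s]$. The constraints are:

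- (S1) the numbers $x_{\mathbf vm}=\|\mathbf a_{\mathbf vm}\|_2^2$ satisfy (3.1);
- (S2) $0\le\mathbf a_{\mathbf vm}\cdot\mathbf b_{ism}\le x_{\mathbf vm}$;
- (S3) $\mathbf b_{i\bar sm}=\mathbf 0$, and $\mathbf a_{\mathbf vm}\cdot\mathbf b_{i0m}=x_{\mathbf vm}$ whenever $v_i>0$;
- (S4) $\sum_{\mathbf v}\|\mathbf v\|_1\,\mathbf a_{\mathbf vm}\cdot\mathbf b_{ism}\le W_m\|\mathbf b_{ism}\|_2^2$.

The objective is to minimize

$$\mathsf{sdp}=\sum_{m,i,s}\Psi(W_m,2^s)\Big(\|\mathbf b_{ism}\|_2^2+2^{-s}\sum_{\mathbf v}v_i\,(x_{\mathbf vm}-\mathbf a_{\mathbf vm}\cdot\mathbf b_{ism})\Big).$$

**Lemma 4.1.** *The minimum satisfies $\mathsf{sdp}\le CB^*$.*

*Proof.* The intended solution is feasible. Let $u=u^*_{m,i}$. The pair $(m,i)$ contributes nothing if $u=0$. Otherwise it contributes

$$\sum_{2^s\le u}\Psi(W_m,2^s)+\sum_{2^s>u}\frac u{2^s}\Psi(W_m,2^s).$$

By (2.1), this is at most $\Psi(W_m,u)$ times $\sum_{2^s\le u}(2^s/u)^{\gamma/2}+\sum_{2^s>u}(u/2^s)^{\beta/2}\le C$. $\square$

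### 4.2 The `GaussianCapture` Procedure

We write $\bar{\mathbf a}$ for $\mathbf a/\|\mathbf a\|_2$, and $\mathcal N$ for a standard normal variable.

**Algorithm 2** `GaussianCapture`

1. Solve the relaxation. *Keep* the pairs $(\mathbf v,m)$ with $x_{\mathbf vm}\ge1/(2L)$.
2. For each $\mathbf v$, rescale the kept values to numbers $x'_{\mathbf vm}$ that sum to $1$. Define $t_{\mathbf vm}$ by $\Pr[\mathcal N\ge t_{\mathbf vm}]=x'_{\mathbf vm}$.
3. Repeat the following step until all vectors are assigned. Draw $m\in[L]$ uniformly and a standard Gaussian vector $\mathbf g$. Add to $S_m$ every unassigned $\mathbf v$ such that $(\mathbf v,m)$ is kept and $\mathbf g\cdot\bar{\mathbf a}_{\mathbf vm}\ge t_{\mathbf vm}$.

Kept pairs satisfy $x_{\mathbf vm}\le x'_{\mathbf vm}\le2x_{\mathbf vm}$. Each step captures a given unassigned vector with probability exactly $1/L$. So $\Pr[\mathbf v\in S_m]=x'_{\mathbf vm}$, and the expected number of steps is $O(L\log n)$. For the analysis we let the steps continue forever.

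Fix $m$ and $i\notin H$, and drop the index $m$. For a kept $\mathbf v$ with $v_i>0$, its *level* is the largest $s$ with $\mathbf a_{\mathbf v}\cdot\mathbf b_{is}\ge x_{\mathbf v}/2$. By (S3), the level exists and is less than $\bar s$. Let $P$ be the set of vectors of a given level $s$, assumed nonempty. Put

$$\mathbf b=\mathbf b_{is},\qquad y=\|\mathbf b\|_2^2,\qquad Z=u_i(P\cap S),\qquad U=\mathbb EZ.$$

The next two lemmas compare the relaxation and the rounding with the same quantity, $\Psi(yW,U)$.

**Lemma 4.2.** *The sum of $\Psi(yW,U)$ over all such triples $(m,i,s)$ is at most $8\,\mathsf{sdp}$.*

*Proof.* Homogeneity, monotonicity and concavity give

$$\Psi(yW,U)=y\,\Psi(W,U/y)\le\Psi(W,2^s)\,(y+2^{-s}U).$$

The term $\Psi(W,2^s)y$ occurs in the objective. Every $\mathbf v\in P$ satisfies $x'_{\mathbf v}\le2x_{\mathbf v}\le4(x_{\mathbf v}-\mathbf a_{\mathbf v}\cdot\mathbf b_{i,s+1})$. So the other term is at most $8$ times the contribution of the vectors of $P$ to the summand $(m,i,s+1)$. All contributions are nonnegative by (S2), and none is used twice. $\square$

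**Lemma 4.3.** $\mathbb E\,\Psi(w(S),Z)\le C(L/\ln L)^\beta\,\Psi(yW,U)$.

*Proof.* Let $y_0=(\ln L)/L$. By Jensen's inequality, the left side is at most $\Psi(2W,U)$. If $y\ge y_0/32$, the lemma follows from (2.1). We therefore assume that $\sigma=\sqrt{y_0/(32y)}$ is at least $1$.

For kept $\mathbf v$, let $\rho_{\mathbf v}=\bar{\mathbf a}_{\mathbf v}\cdot\bar{\mathbf b}\in[0,1]$. Let $\mathcal E$ be the event that one of the first $\lceil\sigma^2\rceil L$ steps draws the group $m$ and has $\mathbf g\cdot\bar{\mathbf b}\ge\sigma$. We show that $\mathcal E$ accounts for most of $\mathbb EZ$ but for little of $\mathbb Ew(S)$.

Condition on $\mathbf v\in S$. The index of the step that captures $\mathbf v$ is geometric with parameter $1/L$. In that step,

$$\mathbf g\cdot\bar{\mathbf b}=\rho_{\mathbf v}G+\sqrt{1-\rho_{\mathbf v}^2}\;\mathcal N,\tag{4.1}$$

where $G$ is a standard normal conditioned on $G\ge t_{\mathbf v}$, independent of $\mathcal N$.

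*The class count outside $\mathcal E$.* Let $\mathbf v\in P$. The Cauchy–Schwarz inequality gives $x_{\mathbf v}\le4y$. Hence $y\ge1/(8L)$ and $x'_{\mathbf v}\le y_0/4$. As $L$ is large, $t_{\mathbf v}\ge\sqrt{\ln L}$. Also

$$\rho_{\mathbf v}\ge\tfrac12\sqrt{x_{\mathbf v}/y}\ge(8Ly)^{-1/2},$$

so $\rho_{\mathbf v}G\ge2\sigma$. Thus (4.1) is below $\sigma$ with probability at most $e^{-\sigma^2/2}$. The capture occurs after step $\lceil\sigma^2\rceil L$ with probability at most $e^{-\sigma^2}$. It follows that

$$\mathbb E[Z\,\mathbb 1_{\neg\mathcal E}]\le2e^{-\sigma^2/2}U.\tag{4.2}$$

*The group size on $\mathcal E$.* Let $\mathbf v$ be any kept vector. Since $x'_{\mathbf v}\ge1/(2L)$, we have $\mathbb Ee^{G^2/4}\le2\sqrt2L$, and so $\mathbb EG^2\le4\ln(3L)$. The second moment of (4.1) is then at most $1+4\rho_{\mathbf v}\ln(3L)$.

Given the index of the capture, every other step is either unconditioned or conditioned on an event of probability $1-1/L\ge1/2$. Each such step triggers $\mathcal E$ with probability at most $2e^{-\sigma^2/2}/L$. By Markov's inequality and a union bound,

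$$\Pr[\mathcal E\mid\mathbf v\in S]\le\frac{1+4\rho_{\mathbf v}\ln(3L)}{\sigma^2}+2\lceil\sigma^2\rceil e^{-\sigma^2/2}\le\frac{C(1+\rho_{\mathbf v}\ln L)}{\sigma^2}.$$

Constraint (S4) gives

$$\sum_{\mathbf v\text{ kept}}\|\mathbf v\|_1x_{\mathbf v}\rho_{\mathbf v}=\sum_{\mathbf v\text{ kept}}\|\mathbf v\|_1\sqrt{x_{\mathbf v}/y}\;\mathbf a_{\mathbf v}\cdot\mathbf b\le W\sqrt y.$$

Since $\sqrt y\ln L\le C$, we obtain

$$\mathbb E[w(S)\,\mathbb 1_{\mathcal E}]\le CW/\sigma^2\le CyW/y_0.\tag{4.3}$$

*Conclusion.* Apply Jensen's inequality separately on $\mathcal E$ and on its complement. By (4.2), (4.3) and (2.1),

$$\begin{aligned}
\mathbb E\,\Psi(w(S),Z)&\le\Psi(CyW/y_0,\,U)+\Psi(2W,\,2e^{-\sigma^2/2}U)\\
&\le C\big(y_0^{-\beta}+y^{-\beta}e^{-\gamma\sigma^2/4}\big)\,\Psi(yW,U).
\end{aligned}$$

Finally, $y^{-\beta}=(32\sigma^2)^\beta y_0^{-\beta}$ and $\sigma^{2\beta}e^{-\gamma\sigma^2/4}\le C$. $\square$

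*Proof of Theorem 1.1(2).* By subadditivity, $\Psi(w(S_m),u_i(S_m))$ is at most the sum of $\Psi(w(S_m),Z)$ over the levels. Lemmas 3.1 and 4.1–4.3 give

$$\mathbb EI(\mathcal P)\le2A^*+C(L/\ln L)^\beta B^*\le C(L/\ln L)^\beta\,\mathsf{opt}.\qquad\square$$

## 5 Hardness of Approximation

Except in Proposition 5.3, $f$ is regular with $\beta>0$ throughout this section.

### 5.1 Systems of Tuples

A *$t$-system* is a list of $k$ tuples, each made of $t$ attribute values. It defines an instance in which every tuple is a class, with one example per entry. Values that never occur are discarded.

Let $\alpha(S)$ be the fraction of all entries that lie in $S$. Let $\mu_i(S)$ be the fraction of the entries of tuple $i$ that lie in $S$. For a uniformly random $i$, define

$$\mathrm{val}(\mathcal P)=\mathbb E_i\sum_{m:\,\mu_i(S_m)>0}\alpha(S_m)^\beta\,\mu_i(S_m)^\gamma.$$

By Hölder's inequality, the inner sum is at most $1$.

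**Lemma 5.1.** *For fixed $t$, we have $I(\mathcal P)/(tk^2f(1/k))-\mathrm{val}(\mathcal P)\to0$ as $k\to\infty$, uniformly over all $t$-systems and partitions.*

*Proof.* The first term is the average over $i$ of the sum over $m$ of

$$\alpha\, f\big(\mu/(k\alpha)\big)\big/f(1/k),\qquad\text{where }\alpha=\alpha(S_m),\ \mu=\mu_i(S_m).$$

Terms with $\mu=0$ vanish, and otherwise $\mu\ge1/t$. Regularity implies $f(\lambda/k)/f(1/k)\to\lambda^\gamma$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. So for any fixed $\alpha_0>0$, the expression tends to $\alpha^\beta\mu^\gamma$ uniformly over $\alpha\ge\alpha_0$. Both quantities are nondecreasing in $\alpha$, so for $\alpha<\alpha_0$ both lie in $[0,\alpha_0^\beta+o(1)]$. Now let $\alpha_0\to0$. $\square$

Repeating the list increases $k$ and preserves $\mathrm{val}$. It therefore suffices to produce a constant gap for $\mathrm{val}$. We describe systems as distributions over tuples. All parameters are rational and the common denominators are polynomially bounded, so these distributions are lists of polynomial length.

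### 5.2 Ruling Out Approximation Schemes

We start from the following problem, *Gap Balanced Cut*, with a constant $\zeta>0$. The input is a multigraph, a distribution $\omega$ on its vertices and a number $s$. The task is to distinguish two cases.

- Yes: some $L$-partition with all $\omega(S_m)=1/L$ cuts at most a fraction $s$ of the edges.
- No: every $L$-partition with all $|\omega(S_m)-1/L|\le\zeta$ cuts at least a fraction $s+\zeta$.

**Lemma 5.2.** *For $L\ge3$, Gap Balanced Cut is NP-hard for some $\zeta>0$. For $L=2$ and some $\zeta>0$, it has no polynomial-time algorithm unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}(2^{n^\varepsilon})$.*

*Proof.* Dahlhaus et al. [14] turn a graph with $q$ edges and maximum cut $K$ into a multigraph with $O(q)$ edges whose minimum 3-terminal cut is $28q-K$. Since Max-Cut is APX-hard, the latter cut is NP-hard to estimate within some constant fraction of the edges. Add $L-3$ isolated terminals and let $\omega$ be uniform on the terminals. For $\zeta<1/L$, the balance condition says exactly that the terminals are separated. This settles $L\ge3$.

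For $L=2$ we use Khot's quasi-random PCP [17]. For every $\varepsilon>0$, it provides constants $d$ and $a>b$, and a randomized reduction running in time $2^{O(n^\varepsilon)}$. The reduction maps a formula of size $n$ to a list of $d$-tuples over a set $X$, where each entry of a random tuple is uniform in $X$. If the formula is satisfiable, some half of $X$ contains at least a fraction $a$ of the tuples. Otherwise every half contains at most a fraction $b$.

Let $\omega$ be uniform on $X$ and add a root vertex. For each tuple, add a vertex joined to its $d$ entries and, by $d-1$ parallel edges, to the root. Let $S$ be the side of a cut that omits the root. If $j$ entries of a tuple lie in $S$, the best placement of its vertex cuts

$$\min\{j,\ 2d-1-j\}=j-\mathbb 1[j=d]$$

edges. The average over the tuples is $d\,\omega(S)-\Pr[\text{tuple}\subseteq S]$. Moving a fraction $\zeta$ of $X$ changes this by at most $2d\zeta$. So the gap $a-b$ survives when $\zeta$ is small. $\square$

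*Proof of Theorem 1.2(1).* Build a $2$-system as follows. With a small constant probability $\lambda$, output a random edge. Otherwise output $(v,v)$ with $v\sim\omega$.

Write $\alpha_m=\alpha(S_m)$, which is within $\lambda$ of $\omega(S_m)$. A pair inside $S_m$ contributes $\alpha_m^\beta$. A pair split between $S_m$ and $S_{m'}$ contributes $2^\beta(\alpha_m^\beta+\alpha_{m'}^\beta)/2$. Hence, if $m,m'$ are the groups of the ends of a random edge,

$$\mathrm{val}=\sum_j\alpha_j^{1+\beta}+\lambda(2^\beta-1)\,\mathbb E\Big[\mathbb 1[m\ne m']\,\frac{\alpha_m^\beta+\alpha_{m'}^\beta}2\Big].$$

In the Yes case the first sum is $L^{-\beta}+O(\lambda^2)$, because the linear terms cancel. So

$$\mathrm{val}\le L^{-\beta}\big(1+\lambda(2^\beta-1)s\big)+O(\lambda^2).$$

By strong convexity, the first sum is always at least $L^{-\beta}+\frac\beta2\sum_j(\alpha_j-1/L)^2$. A partition with $\mathrm{val}\le L^{-\beta}+2\lambda$ therefore has all $|\alpha_j-1/L|=O(\sqrt\lambda)$. In the No case, such a partition has

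$$\mathrm{val}\ge L^{-\beta}\big(1+\lambda(2^\beta-1)(s+\zeta)\big)-O(\lambda^{3/2}).$$

For small $\lambda$ the two cases are separated by a constant, and Lemma 5.1 applies. $\square$

A similar construction limits what can be expected when $\beta=0$.

**Proposition 5.3.** *Unless $\mathrm P=\mathrm{NP}$, $2$-PMWIP has no FPTAS for Entropy.*

*Proof.* Take an instance of the NP-hard Minimum Bisection problem [4], with an even number $n$ of vertices and $q$ edges. The vertices are the attribute values. Each edge is a class with one example at each end. Each vertex also has a class of its own, which brings its total to $D=n(q+1)$ examples.

In bits, the impurity of $(S,V\setminus S)$ is a constant plus $2\,\mathrm{cut}(S)-nD\,h(|S|/n)$, where $h$ is the binary entropy. If $|S|\ne n/2$, then $1-h(|S|/n)\ge2/n^2$. So every partition that is not a minimum bisection exceeds the optimum by at least $2$. The optimum is polynomially bounded, so an FPTAS would find a minimum bisection. $\square$

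### 5.3 A Reduction from Small Set Expansion

The Small Set Expansion Hypothesis [26] states the following. For every $\xi>0$ there is $\delta>0$ such that it is NP-hard to distinguish these two cases for a regular graph $G$.

- Yes: for some set $S^\circ$ containing a fraction $\delta$ of the vertices, a random step from $S^\circ$ leaves it with probability at most $\xi$.
- No: for every set containing a fraction $\delta$ of the vertices, a random step from the set stays in it with probability at most $\xi$.

We may assume that $\delta|V(G)|$ is an integer and at least $2$.

The reduction has the following constant parameters, chosen in this order: a finitely supported distribution $\mathcal D$ on $[0,1]$ with mean $p\in(0,1)$, positive integers $t,D,Q$, a noise rate $\nu$, and $\xi$.

Let $R=\lceil D/\delta\rceil$ and $\Omega=V(G)\times[Q]\times[L]$. The last two components of an element of $\Omega$ are its *priority* and its *color*. A *noisy step* $K$ replaces an element of $\Omega$ by a uniform one with probability $\nu$. Otherwise it moves the vertex to a random neighbor and keeps the priority and the color.

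The attribute values are the multisets of at most $R$ elements of $\Omega$. A tuple is generated as follows.

1. Draw $X\in\Omega^R$ uniformly and $r\sim\mathcal D^R$.
2. Generate $t$ entries independently. For each entry and each $j$, draw $Y_j$ by a noisy step from $X_j$, and draw a bit $z_j$ with mean $r_j$. The entry is the multiset $\{Y_j:z_j=1\}$.

The Yes case is described by an ideal experiment. Draw $r_1,r_2,\dots$ independently from $\mathcal D$. Each of $t$ players independently tosses coins with these biases, and picks the index of the first success. Let $\pi_j$ be the fraction of players who pick $j$.

**Lemma 5.4.** *Given $\mathcal D$, $t$ and $\varepsilon>0$, one can choose $D,Q,\nu$ so that, for all small $\xi$, the Yes case has a partition with*

$$\mathrm{val}\le\mathbb E\min\Big\{1,\ L^{-\beta}\sum_{j:\,\pi_j>0}\pi_j^\gamma\Big\}+\varepsilon.$$

*Proof.* Call an element of $\Omega$ *special* if its vertex lies in $S^\circ$. Assign a multiset to the color of its special element of least priority. If there is none, or there is a tie, assign it to group $1$. Consider three bad events for a tuple.

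- Some entry has $z_j=0$ for all special $X_j$. This has probability at most $t(1-p\delta)^R\le te^{-pD}$.
- Two special coordinates of $X$ have equal priority. This has probability at most $(D+1)^2/Q$.
- Some noisy step creates a special element, destroys one, or resamples one. This has probability at most $2t(D+1)(\nu+\xi)$.

The sum $\varepsilon'$ of these bounds can be made arbitrarily small. Colors are uniform, so every group has $\alpha(S_m)\le1/L+\varepsilon'$.

List the special coordinates of $X$ by priority. Their values $r_j$ are independent samples from $\mathcal D$. Extend this list with fresh samples to obtain the ideal experiment. Outside the bad events, each entry receives the color of the coordinate picked by its player. By subadditivity, the tuple then contributes at most $(1/L+\varepsilon')^\beta\sum_{j:\pi_j>0}\pi_j^\gamma$. It always contributes at most $1$, and the last sum is at most $t$. The lemma follows. $\square$

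For the No case, fix a set $S$ of attribute values and let $\alpha=\alpha(S)>0$. Define

$$\varphi_X(z)=\Pr_Y\big[\{Y_j:z_j=1\}\in S\big],$$

a function on $\{0,1\}^R$ with the $p$-biased measure. Recall the low-degree influence $\mathrm{Inf}_j^{\le d}(\varphi)=\sum_{J\ni j,\,|J|\le d}\hat\varphi(J)^2$ [25]. It is convex in $\varphi$. For $\varphi$ with values in $[0,1]$, each influence is at most $1$ and their sum is at most $d$.

Given $d$ and $\vartheta>0$, call $X$ *good* if $\mathbb E_z\varphi_X\ge\alpha/2$ and $\mathrm{Inf}_j^{\le d}(\varphi_X)\le\vartheta$ for all $j$.

**Lemma 5.5.** *In the No case, $X$ is good with probability at least $1-4p/\alpha^2-O(\xi)$. The hidden constant depends only on $d,\vartheta,D,Q,L,\nu$.*

*Proof.* *The mean.* For fixed $z$, the function $X\mapsto\varphi_X(z)$ depends only on the coordinates with $z_j=1$. Let $\varphi_z^J$, for $J\subseteq[R]$, be its orthogonal (Efron–Stein) components. Then $\varphi_z^J=0$ unless $z$ equals $1$ on $J$. For $J\neq\emptyset$, the Cauchy–Schwarz inequality gives $\|\mathbb E_z\varphi_z^J\|_2^2\le p\,\mathbb E_z\|\varphi_z^J\|_2^2$. Summing over $J$, the variance of $\mathbb E_z\varphi_X$ is at most $p$. Its mean is $\alpha$, so it falls below $\alpha/2$ with probability at most $4p/\alpha^2$.

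*Two consequences of expansion.* First, averaging the No condition over all sets of measure $\delta$ gives $\delta\le2\xi$.

Second, let $P_G$ be the walk operator of $G$, and let $h,h':V(G)\to[0,1]$ have means at most $\delta/4$. Then $\mathbb E[h'\cdot P_Gh]\le\xi\delta$. Indeed, this bilinear form is maximized at extreme points. Each of them is supported on at most $\lceil\delta|V(G)|/4\rceil$ vertices, so both supports fit in one set of measure $\delta$.

Rescale this bound and apply it to the $QL$ copies of $G$ in $\Omega$. For $h,h':\Omega\to[0,1]$ with means $O(\delta)$, we get

$$\mathbb E[h'\cdot Kh]\le O(\xi\delta)+O(\delta^2)=O(\xi\delta).\tag{5.1}$$

*The influences.* Let $\iota_j(Y)$ be the low-degree influence of coordinate $j$ on the function $z\mapsto\mathbb 1[\{Y_l:z_l=1\}\in S]$. Fix $j$ and all $X_l$ with $l\ne j$. For $o\in\Omega$, let $h(o)$ be the expectation of $\iota_j(Y)$ when $Y_j=o$ and the other $Y_l$ are noisy steps from $X_l$. By convexity,

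$$\mathrm{Inf}_j^{\le d}(\varphi_X)\le(Kh)(X_j).$$

To bound the mean of $h$, let $Y_j$ be uniform. Condition on the set $J$ of other coordinates that are resampled, and on $Y$ outside $J\cup\{j\}$. The coordinates in $J\cup\{j\}$ are exchangeable. Since attribute values are multisets, permuting $Y$ permutes the numbers $\iota_l(Y)$. So the conditional mean of $\iota_j$ is at most $d/(|J|+1)$. As $|J|$ is binomial with parameters $R-1$ and $\nu$,

$$\mathbb Eh\le\frac d{\nu R}=O(\delta).$$

Let $h'$ be the indicator of $Kh>\vartheta$. Markov's inequality gives $\mathbb Eh'=O(\delta)$. Then (5.1) gives $\vartheta\,\mathbb Eh'\le\mathbb E[h'\cdot Kh]=O(\xi\delta)$. A union bound over the $R=O(1/\delta)$ coordinates completes the proof. $\square$

### 5.4 The Matching Lower Bounds

Let $\Gamma_\rho(a,b)$ be the probability that two standard normal variables with correlation $\rho$ fall below their $a$-quantile and $b$-quantile, respectively. For $0<\rho<1$ and $a,b>0$, we have

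$$\Gamma_{-\rho}(a,b)>0,\qquad\Gamma_\rho(a,b)\le a^{1/(1+\rho^2)}\sqrt b\le a^{1-\rho^2}\sqrt b.\tag{5.2}$$

The upper bound follows from the Cauchy–Schwarz inequality and Gaussian hypercontractivity [25].

Since $z_j$ is binary, the squared maximal correlation of $r_j$ and $z_j$ is $\mathrm{Var}(r_j)/(p(1-p))$. We use the following case of a theorem of Mossel.

**Theorem 5.6** ([23], Theorem 1.14 and Proposition 1.15)**.** *Suppose that the maximal correlation of $r_j$ and $z_j$ is at most $\rho<1$. For every $\varepsilon_0>0$ there are $d$ and $\vartheta>0$, independent of $R$, with the following property. If $\varphi(z)$ and $\chi(r)$ take values in $[0,1]$, and $\mathrm{Inf}_j^{\le d}(\varphi)\le\vartheta$ for all $j$, then*

$$\Gamma_{-\rho}(\mathbb E\varphi,\mathbb E\chi)-\varepsilon_0\ \le\ \mathbb E[\varphi(z)\chi(r)]\ \le\ \Gamma_\rho(\mathbb E\varphi,\mathbb E\chi)+\varepsilon_0.$$

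*Proof of Theorem 1.2(2).* For a group $S$, let $\psi_X(r)=\mathbb E[\varphi_X(z)\mid r]$. Given $X$ and $r$, each entry of the tuple lies in $S$ independently with probability $\psi_X(r)$.

**Case 1: $0<\beta<1$.** Set $T=\lceil\ln(4L)\rceil$, $p=1/(64L^2)$ and $t=64L$. Let $\mathcal D$ be supported on $\{0,1/T\}$, with mean $p$. We may take $\rho^2=1/T$.

In the ideal experiment, a player picks the $j$th index of nonzero bias with probability $T^{-1}(1-1/T)^{j-1}$. By Jensen's inequality,

$$\mathbb E\sum_j\pi_j^\gamma\le\frac{T^{-\gamma}}{1-(1-1/T)^\gamma}\le\frac{T^\beta}\gamma.$$

By Lemma 5.4, the Yes case has a partition with $\mathrm{val}\le(2/\gamma)(T/L)^\beta$.

In the No case, take any partition and a group $S$ with $\alpha=\alpha(S)\ge1/(2L)$. Use Theorem 5.6 with $\varepsilon_0=1/(16L)$. For small $\xi$, at least half of all $X$ are good, by Lemma 5.5.

Fix a good $X$, and let $a=\mathbb E\varphi_X\ge1/(4L)$. Let $\chi$ indicate the event $\psi_X\ge a/2$, and let $b=\mathbb E\chi$. By Theorem 5.6 and (5.2),

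$$\frac a2\le\mathbb E[\psi_X\chi]=\mathbb E[\varphi_X\chi]\le a^{1-1/T}\sqrt b+\frac a4\le ea\sqrt b+\frac a4.$$

Thus $b\ge1/(16e^2)$. When $\psi_X\ge a/2\ge1/(8L)$, Chebyshev's inequality shows that $\mu_i(S)\ge\psi_X/2\ge\alpha/8$ with probability at least $1/2$.

Altogether, $S$ contributes at least $c_0\alpha^\beta\alpha^\gamma=c_0\alpha$ to $\mathrm{val}$, for an absolute constant $c_0>0$. The groups with $\alpha\ge1/(2L)$ have total weight at least $1/2$, so $\mathrm{val}\ge c_0/2$. The gap is $\Omega(\gamma(L/\ln L)^\beta)$.

**Case 2: $\beta=1$.** Fix a small rational $\varepsilon>0$ and let $p_0=\varepsilon^3/(8L^2)$. Under $\mathcal D$, the value is $1$ with probability $(1-\varepsilon)p_0$, it is $1/2$ with probability $\varepsilon p_0$, and it is $0$ otherwise. Then $p\le p_0$, and the squared maximal correlation is

$$1-\frac{\mathbb E[r_j(1-r_j)]}{p(1-p)}\le1-\frac\varepsilon4.$$

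Set $\rho=\sqrt{1-\varepsilon/4}$, $\varepsilon_0=\Gamma_{-\rho}(\varepsilon/(2L),\varepsilon)/3$ and $t=\lceil\ln(1/\varepsilon)/\varepsilon_0\rceil$.

In the ideal experiment, the first nonzero bias is $1$ with probability $1-\varepsilon$. All players then pick the same index. By Lemma 5.4, the Yes case has a partition with $\mathrm{val}\le1/L+2\varepsilon$.

In the No case, consider a group $S$ with $\alpha(S)\ge\varepsilon/L$. For small $\xi$, all but a fraction $\varepsilon$ of the $X$ are good. Fix a good $X$, and let $\chi$ indicate the event $\psi_X\le\varepsilon_0$. If $\mathbb E\chi\ge\varepsilon$, Theorem 5.6 would give

$$\varepsilon_0\ge\mathbb E[\varphi_X\chi]\ge3\varepsilon_0-\varepsilon_0,$$

which is impossible. Hence $\psi_X>\varepsilon_0$ with probability at least $1-\varepsilon$. On that event, the tuple misses $S$ with probability at most $(1-\varepsilon_0)^t\le\varepsilon$.

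So $S$ contributes at least $(1-3\varepsilon)\alpha(S)$, and $\mathrm{val}\ge(1-3\varepsilon)(1-\varepsilon)$. The gap tends to $L$ as $\varepsilon\to0$.

In both cases $R$ and $t$ are constants, so the reduction runs in polynomial time. Lemma 5.1 transfers the gaps to $L$-PMWIP. $\square$

## 6 Final Remarks

For a fixed number of branches, the approximability of a regular impurity measure is governed by how it charges rare classes. We found the threshold exactly for $\beta=0$ and $\beta=1$, and up to a factor depending only on $\beta$ in between.

Some questions are not settled here. We do not know the exact threshold for $0<\beta<1$. For binary splits under the Kearns–Mansour criterion, we have only placed it in $(1,\sqrt2]$. If $xf'(x)/f(x)$ oscillates near $0$, Remark 3.3 gives ratio $2L+\varepsilon$, but the trichotomy does not cover such measures. Finally, guessing the heavy classes makes the running times polynomials of very high degree. It would be useful to reach the same ratios with algorithms fast enough for tree induction.
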